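\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.6in,9.6in}]{geometry}

\title{The Finite-Sample Price of Covariance Correction\\ in Multiple Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\hS}{\widehat{\boldsymbol\Sigma}}
\newcommand{\hG}{\widehat{\boldsymbol\Gamma}}
\newcommand{\bal}{\mathrm{bal}}

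\begin{document}
\maketitle

\begin{abstract}
Covariance corrections give multiple permutation statistics the right joint limit without nested resampling. We ask how much finite-sample validity can survive such a step. By a correction we mean any randomized map of the permuted estimator and the two covariance estimates that turns one Gaussian limit into the other. We study its worst-case family-wise error rate over smooth parameters, for i.i.d.\ data and large samples. With max-type critical values, a correction that keeps even one level $\alpha$ must agree asymptotically with Gaussian prepivoting. For $L\ge2$ Wald-type statistics of equal dimension, every scale-equivariant correction has worst-case error at least $\min\{1,L\alpha\}$ in the limit, with max-type or balanced critical values. This is the guarantee one has without any multiplicity adjustment. A new linear correction attains the bound with max-type critical values. For a single ANOVA-type statistic of dimension at least two, the worst-case error of every scale-equivariant correction tends to one. For linear corrections and max-type critical values, the factor $L$ is already forced by contrasts of means in a balanced design with many groups. The three existing corrections have error tending to one in an unbalanced three-group Dunnett comparison.
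\end{abstract}

\section{Introduction}
A studentized permutation test has two guarantees. It keeps its level at every sample size if the data are exchangeable, and it keeps it asymptotically if only the parameters agree \cite{neuhaus,janssen,cr13}. With several hypotheses, the second guarantee may fail, because permuting changes the correlations between the statistics. Prepivoting \cite{beranprep} restores it and preserves the first. This was shown for the bootstrap in \cite{cr16} and for Gaussian prepivoting in \cite{cohen,fogarty}. The drawback is that a bootstrap or multivariate normal probability has to be evaluated for every permutation.

Munko and Sattler \cite{ms}, building on a pooled bootstrap of \cite{ds}, proposed a cheaper repair. They multiply the permuted estimator by a matrix that converts its estimated covariance into that of the original estimator. They give three such matrices and prove that each yields the right joint limit under suitable assumptions. They also give a finite-sample result, under an invariance condition on the corrected statistics. It is natural to hope that these matrices, or better chosen ones, retain both guarantees.

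The difficulty is that all corrected statistics depend on the covariance estimate of the \emph{unpermuted} data. In several other procedures that lack joint exchangeability, the error is known to be at most $2\alpha$; see \cite{ramdas,guan} and, most recently, \cite{barber}. These results do not apply to covariance corrections. We know of no earlier lower bound that holds for all corrections, and of no converse to the validity of prepivoting.

The contribution of this paper is to determine the limits of the approach.
\begin{itemize}
\item With max-type critical values, a correction whose worst-case family-wise error rate (FWER) is asymptotically at most $\alpha$, for a single $\alpha$, is asymptotically Gaussian prepivoting (Theorem~\ref{thm:rigid}).
\item Every scale-equivariant correction, linear or not, has limiting worst-case FWER at least $\min\{1,L\alpha\}$ for $L\ge2$ Wald-type statistics of equal dimension. For one multivariate ANOVA-type statistic, the limit is $1$ (Theorem~\ref{thm:lower}).
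\item A linear correction based on Cholesky factors has FWER at most $L\alpha$ for Wald-type statistics, max-type critical values and exchangeable data of any size (Theorem~\ref{thm:upper}). So the factor $L$ is sharp.
\end{itemize}
The worst case in the first two statements is taken over smooth parameters. Two examples show that the effect also occurs for means. In a Dunnett comparison, all three corrections of \cite{ms} have FWER tending to $1$ (Theorem~\ref{thm:dunnett}). In a balanced design with many groups, no linear correction avoids the factor $L$ with max-type critical values (Theorem~\ref{thm:means}). All least favourable configurations vary with the sample size, so none of this conflicts with the pointwise limit theorems of \cite{ms}.

Section~\ref{sec:methods} contains the setting and the general results, Section~\ref{sec:examples} the two examples, and Section~\ref{sec:discussion} a discussion. Auxiliary results are collected in Appendix~\ref{sec:aux}, and the theorems are proved in Appendix~\ref{sec:proofs}.

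\section{Methodology}\label{sec:methods}
After fixing the notation, we treat three nested classes of corrections: arbitrary, scale-equivariant and linear ones.

\subsection{Notation}
\paragraph{Testing problem}
The parameter $\bth\in\R^r$ consists of $L$ blocks $\bth_\ell\in\R^{r_1}$, $r=Lr_1$, and we test $\mathcal H_{0,\ell}:\bth_\ell=\mathbf 0$. From $n$ observations we compute $\mathbf Y=\sqrt n\,\widehat{\bth}$ and an estimate $\hS$ of its covariance matrix. We call $S=(\mathbf Y,\hS)$ the \emph{state} of the data. The test statistics are $W_\ell=w_\ell(S)$, where either
\[
w_\ell(\by,\bA)=\by_\ell^\top\bA_{\ell\ell}^{+}\by_\ell\quad\text{(Wald-type)},\qquad\text{or}\qquad L=1,\ \ w_1(\by,\bA)=\|\by\|^2/\mathrm{tr}(\bA)\quad\text{(ANOVA-type)}.
\]
We put $w=\max_\ell w_\ell$ and write $\bZ_{\bA}$ for an $\mathcal N_r(\mathbf 0,\bA)$ vector.

\paragraph{Permutation}
Let $S^\pi=(\mathbf Y^\pi,\hS^\pi)$ be the state after a uniform random permutation $\pi$ of the observations.

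\begin{defi}\label{def}
A \emph{correction} is a sequence $C$ of measurable maps $C_n(\by,\bB,\bA)\in\R^r$, which may also depend on an independent random variable $\zeta$, such that
\[
C_n(\bZ_{\bB},\bB,\bA)\xrightarrow{d}\bZ_{\bA}\qquad\text{for all positive definite }\bA,\bB .
\]
It is \emph{scale-equivariant} if $C_n(c\by,\bB,\bA)=c\,C_n(\by,\bB,\bA)$ for all $c>0$. It is \emph{linear} if $C_n(\by,\bB,\bA)=\mathbf M_n(\bB,\bA,\zeta)\by$ for a matrix $\mathbf M_n$.
\end{defi}

The corrected permutation statistics are
\[
W_\ell^\pi=w_\ell\bigl(C_n(\mathbf Y^\pi,\hS^\pi,\hS),\hS\bigr).
\]
If $\hS$ or $\hS^\pi$ is singular, any function of $(S,S^\pi,\zeta)$ may be used instead.

The three corrections of \cite{ms} are linear. The first uses $\bA^{1/2}\bB^{-1/2}$. The other two use
\[
\mathbf U_{\bA}\mathbf D_{\bA}^{1/2}\mathbf D_{\bB}^{-1/2}\,\mathbf R\,\mathbf U_{\bB}^\top ,
\]
where $\mathbf U\mathbf D\mathbf U^\top$ denotes a spectral decomposition with decreasing eigenvalues. In the second, $\mathbf R$ is a diagonal matrix of random signs. In the third, $\mathbf R$ has a Haar distributed orthogonal block for each cluster of eigenvalues of $\bB$, and a zero block for a cluster at zero. The clusters are formed with a threshold that tends to $0$.

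\paragraph{Critical values and the worst case}
Let $P^*$ and $\E^*$ refer to $(\pi,\zeta)$ given the data, and put $p_m^*(x)=P^*(W_m^\pi\ge x)$. Max-type critical values \cite{wy,rw} and balanced critical values \cite{beranbal} correspond to the adjusted p-values
\[
p_\ell^{\max}=P^*\Bigl(\max_mW_m^\pi\ge W_\ell\Bigr),\qquad
p_\ell^{\bal}=P^*\Bigl(\min_mp_m^*(W_m^\pi)\le p_\ell^*(W_\ell)\Bigr).
\]
We reject $\mathcal H_{0,\ell}$ if its adjusted p-value is at most $\alpha\in(0,1)$. Both versions are suggested in \cite{ms}, where the simulations use the second.

An ordinary permutation test is valid under exchangeability whatever the parameter is. We measure corrections against the same standard, but a small class of problems suffices.

\begin{example}[Smooth parameters]\label{ex:smooth}
Two groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$ consist of i.i.d.\ observations, uniform on $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_r\}\subset\R^r$. The parameter is $\bth=\phi(\bmu_1,\bmu_2)$, where the $\bmu_i$ are the group means and $\phi:\R^{2r}\to\R^r$ is a $C^\infty$ map that equals $\bmu_1-\bmu_2$ near the diagonal. We use the plug-in estimator and the delta method,
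\[
\widehat{\bth}=\phi(\widehat{\bmu}),\qquad \hS=\nabla\phi(\widehat{\bmu})\,\hG\,\nabla\phi(\widehat{\bmu})^\top,\qquad \hG=\bigoplus\nolimits_i\frac n{n_i}\hG_i ,
\]
with the empirical covariance matrices $\hG_i$. All hypotheses are true, and for each fixed $\phi$ we are in the full-rank case of \cite{ms}.
\end{example}

We write $\mathcal E_n^{\max}(C,\alpha)$ and $\mathcal E_n^{\bal}(C,\alpha)$ for the supremum over $\phi$ of the FWER in Example~\ref{ex:smooth}.

\subsection{Case 1: Arbitrary corrections}
The Gaussian prepivot \cite{cohen,fogarty} of a state is
\[
F(\by,\bA)=P\bigl(w(\bZ_{\bA},\bA)\le w(\by,\bA)\bigr),
\]
that is, one minus its asymptotic p-value. Some corrections preserve $F$. For example, one may draw from the law of $\bZ_{\bA}$ given $F(\bZ_{\bA},\bA)=F(\by,\bB)$. For nonsingular estimates we then have $\min_\ell p_\ell^{\max}=P^*(F(S^\pi)\ge F(S))$. This is the prepivoted permutation p-value, which is valid under exchangeability. Our first result is a converse.

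\begin{theorem}\label{thm:rigid}
Consider Wald-type or ANOVA-type statistics. Let $C$ be a correction with $\limsup_n\mathcal E_n^{\max}(C,\alpha)\le\alpha$ for one $\alpha\in(0,1)$. Then, for all positive definite $\bA,\bB$,
\[
F\bigl(C_n(\bZ_{\bB},\bB,\bA),\bA\bigr)-F(\bZ_{\bB},\bB)\xrightarrow{P}0 .
\]
\end{theorem}

Validity at the level $5\%$ alone thus forces a correction to match \emph{all} quantiles of the two limit distributions of the maximum.

\subsection{Case 2: Scale-equivariant corrections}
For scale-equivariant corrections, the loss can be quantified.

\begin{theorem}\label{thm:lower}
Let $C$ be a scale-equivariant correction, $\alpha\in(0,1)$ and $\mathcal E_n\in\{\mathcal E_n^{\max},\mathcal E_n^{\bal}\}$.
\begin{enumerate}
\item For Wald-type statistics with $L\ge2$, we have $\liminf_n\mathcal E_n(C,\alpha)\ge\min\{1,L\alpha\}$.
\item For the ANOVA-type statistic with $r\ge2$, we have $\mathcal E_n(C,\alpha)\to1$.
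\end{enumerate}
\end{theorem}

The proof compares volumes. After whitening, such a correction asymptotically preserves both the length of a vector and the uniform distribution of its direction. On the unit sphere, the maximum of $L$ Wald-type statistics is close to its largest value on $L$ thin tubes. If the statistics are almost perfectly correlated, these tubes almost coincide, and only a fraction $1/L$ of $L$ disjoint tubes fits into them. We arrange the states on a ladder on which each rung looks perfectly correlated from all higher rungs.

\subsection{Case 3: An optimal linear correction}
Let $\boldsymbol\Pi_\ell$ be a permutation matrix that moves block $\ell$ to the front, and let $\mathrm{chol}$ denote the lower triangular Cholesky factor. Put $\mathbf K_\ell(\bA)=\boldsymbol\Pi_\ell^\top\mathrm{chol}(\boldsymbol\Pi_\ell\bA\boldsymbol\Pi_\ell^\top)$. The \emph{random-lead correction} is
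\[
C_n(\by,\bB,\bA)=\mathbf K_\zeta(\bA)\,\mathbf K_\zeta(\bB)^{-1}\by ,
\]
where $\zeta$ is uniform on $\{1,\dots,L\}$ and is drawn anew for each permutation. If a covariance estimate is singular, we set $W_\ell^\pi=w_\ell(S^\pi)$.

This is the triangular map \cite{rosenblatt} between two normal laws, with a random leading block. For each $\zeta$, the matrix is continuous in positive definite $(\bB,\bA)$ and carries $\mathcal N_r(\mathbf 0,\bB)$ to $\mathcal N_r(\mathbf 0,\bA)$. By Slutsky's lemma, it therefore gives the right joint limit in the framework of \cite{ms} whenever both limiting covariance matrices are nonsingular.

\begin{theorem}\label{thm:upper}
Consider Wald-type statistics and the random-lead correction. Let $\mathcal T\subset\{1,\dots,L\}$ be nonempty. Suppose that $(W_\ell)_{\ell\in\mathcal T}$ depends only on components of the observations that are jointly exchangeable across the $n$ subjects. Then, for all $n$ and $\alpha$,
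\[
P\bigl(p_\ell^{\max}\le\alpha\text{ for some }\ell\in\mathcal T\bigr)\le\min\{1,L\alpha\}.
\]
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give, for $L\ge2$ Wald-type statistics,
\[
\min_{C}\ \liminf_{n\to\infty}\ \mathcal E_n^{\max}(C,\alpha)=\min\{1,L\alpha\},
\]
whether $C$ ranges over the linear or over the scale-equivariant corrections.

\begin{rem}[Comparison with Bonferroni]\label{rem:bonf}
One might restore the guarantee by lowering the nominal level. By Theorem~\ref{thm:lower}, a scale-equivariant correction then needs a level $\alpha'\le\alpha/L$. If the corrected statistics have the right joint limit, the limiting critical value is the $(1-\alpha')$-quantile of a maximum of $L$ variables with $\chi^2_{r_1}$ distributions. This is at least the $(1-\alpha/L)$-quantile of $\chi^2_{r_1}$. The resulting test is therefore asymptotically no more powerful than uncorrected studentized permutation tests with a Bonferroni adjustment.
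\end{rem}

\section{Examples}\label{sec:examples}
The maps $\phi$ behind Theorems~\ref{thm:rigid} and~\ref{thm:lower} are tailored to the sample size. We now turn to contrasts of means, the running example of \cite{ms}. Here $\bth=\mathbf H\bmu$, $\widehat{\bth}=\mathbf H\widehat{\bmu}$ and $\hS=\mathbf H\hG\mathbf H^\top$, with $\hG$ built from the unbiased empirical covariance matrices. We take $r_1=1$ and Wald-type statistics.

\subsection{Univariate many-to-one comparisons}
Let $\bth=(\mu_2-\mu_1,\mu_3-\mu_1)^\top$ for three groups of sizes $(n_1,n_2,n_3)=(m^3,m,2)$. All observations are i.i.d.\ with distribution
\[
(1-m^{-2})\,\mathcal N(0,1)+m^{-2}\,\mathcal N(m^{5/2},1).
\]

\begin{theorem}\label{thm:dunnett}
In this model, the FWER of each of the three corrections of \cite{ms} tends to $1$ as $m\to\infty$. This holds for every $\alpha\in(0,1)$ and both kinds of critical values.
\end{theorem}

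On the same data, the random-lead correction with max-type critical values has FWER at most $2\alpha$. The theorem also shows that the invariance condition in Appendix~A of \cite{ms} does not follow from exchangeability, even for the first correction.

\subsection{Multivariate contrasts in a balanced design}
Consider groups $0,1,\dots,K$ of a common size $\nu\ge2$, which may depend on $K$, so that $n=(K+1)\nu$. Each subject has $L$ endpoints, measured in each of $K$ periods. Group $i\ge1$ is treated in period $i$, and group $0$ is never treated. With $\bmu_i^{(t)}\in\R^L$ the mean of group $i$ in period $t$, the parameter is the average effect
\[
\bth=\frac1K\sum_{i=1}^K\bigl(\bmu_i^{(i)}-\bmu_0^{(i)}\bigr)\in\R^L .
\]

\begin{theorem}\label{thm:means}
Let $L\ge2$, $\alpha\in(0,1)$, $0<q<\min\{1,L\alpha\}$ and $\eta>0$. There are distributions $P_K$, with finite moments of all orders, with the following property. If all subjects are i.i.d.\ according to $P_K$, then every linear correction satisfies
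\[
\liminf_{K\to\infty}\mathrm{FWER}^{\max}\ge q-\eta,\qquad
\liminf_{K\to\infty}\mathrm{FWER}^{\bal}\ge q\Bigl(1-\frac q{L\alpha}\Bigr)-\eta .
\]
\end{theorem}

The first bound approaches $\min\{1,L\alpha\}$ and is sharp by Theorem~\ref{thm:upper}. With $20$ endpoints and $\alpha=5\%$, every linear correction can thus be made to reject a true hypothesis with probability arbitrarily close to $1$. The supremum of the second bound over $q$ and $\eta$ is $L\alpha/4$ if $L\alpha\le2$, and $1-1/(L\alpha)$ otherwise.

\section{Discussion}\label{sec:discussion}
Covariance correction and prepivoting solve the same asymptotic problem, but their guarantees under exchangeability are very different. For Wald-type statistics and max-type critical values, the worst-case error of the corrections of \cite{ms} can be brought down to $\min\{1,L\alpha\}$, and no scale-equivariant correction does better. For the ANOVA-type statistic, no scale-equivariant correction has a nontrivial guarantee that is uniform in $n$ and in the parameter.

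These are worst-case statements. Our examples use rapidly varying parameters or rare large observations, and they do not contradict the good behaviour seen in the simulations of \cite{ms}. They also concern only corrections in the sense of Definition~\ref{def}, and not procedures that use further features of the data or process several permutations jointly.

Two questions remain open. For balanced critical values we have lower bounds but no matching upper bound. Moreover, Theorem~\ref{thm:means} needs many groups, and we do not know the best possible constant for mean contrasts with a fixed number of groups.

\appendix
\section{Auxiliary Results}\label{sec:aux}
Let $Q$ be a distribution on states with positive definite covariance part. We say that a sequence of models \emph{realizes} $Q$ if, for independent uniform permutations $\pi,\pi'$, the law of $(S,S^\pi,S^{\pi'})$ tends to $Q^{\otimes3}$ in total variation. The first lemma is Hoeffding's second moment argument \cite{hoeffding}.

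\begin{lemma}\label{lem:hoeff}
Suppose that $Q$ is realized. Let $k_n$ be uniformly bounded measurable functions of two states, and put $\bar k_n(s)=\int k_n(s,\tilde s)\,Q(\mathrm d\tilde s)$. Then $\E^*k_n(S,S^\pi)-\bar k_n(S)\to0$ in probability, and
\[
\liminf_nP\bigl(\E^*k_n(S,S^\pi)\le\alpha\bigr)\ge Q\bigl(\limsup\nolimits_n\bar k_n<\alpha\bigr).
\]
\end{lemma}
\begin{proof}
The second moment of the difference is the expectation of $(k_n(S,S^\pi)-\bar k_n(S))(k_n(S,S^{\pi'})-\bar k_n(S))$. This bounded function has expectation $0$ under $Q^{\otimes3}$, which proves the first claim. For each $\delta>0$, the left side of the second claim is therefore at least $\liminf_nQ(\bar k_n\le\alpha-\delta)$. Apply Fatou's lemma and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:real}
Every $Q$ is realized in Example~\ref{ex:smooth} by random maps $\phi=\phi_n$ that are independent of the data.
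\end{lemma}
\begin{proof}
The vector $\widehat{\bmu}$ takes finitely many values and determines $\hG$. Call a value good if $\widehat{\bmu}_1\ne\widehat{\bmu}_2$ and both groups contain all $r+1$ points, so that $\hG$ is positive definite. Attach independent states $(\by,\bA)\sim Q$ to the good values. At each of them prescribe
\[
\phi=\by/\sqrt n,\qquad \nabla\phi=\bA^{1/2}\,[\mathbf I_r,\mathbf 0]\,\hG^{-1/2}.
\]
To obtain such a $\phi$, modify $\bmu_1-\bmu_2$ with bump functions on small disjoint balls around the good values, avoiding the diagonal and all other values. If $\widehat{\bmu}$ is good, then $S$ is the state attached to it.

It remains to see that $\widehat{\bmu},\widehat{\bmu}^\pi,\widehat{\bmu}^{\pi'}$ are good and distinct with probability tending to $1$. Given the data, the number of zeros in the first permuted group is hypergeometric, and its largest atom tends to $0$ in probability. Hence each of the events $\widehat{\bmu}^\pi=\widehat{\bmu}$, $\widehat{\bmu}^\pi=\widehat{\bmu}^{\pi'}$ and $\widehat{\bmu}_1^\pi=\widehat{\bmu}_2^\pi$ has vanishing probability. So has the event that a group misses a point. As the three vectors have the same law, the claim follows.
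\end{proof}

The FWER averaged over a random $\phi$ is at most $\mathcal E_n$. To bound $\mathcal E_n$ from below, we may therefore choose any $Q$ and apply Lemma~\ref{lem:hoeff}. Note that $\min_\ell p_\ell^{\max}=\E^*k_n(S,S^\pi)$, where, for nonsingular states $s=(\by,\bA)$ and $\tilde s$,
\begin{equation}\label{eq:k}
k_n(s,\tilde s)=P_\zeta\bigl(w(C_n(\tilde s,\bA),\bA)\ge w(s)\bigr).
\end{equation}
We call $s$ the \emph{target} and $\tilde s$ the \emph{source}. Let $\sigma$ be the uniform distribution on the unit sphere of $\R^r$.

\begin{lemma}\label{lem:sphere}
Let $\bA,\bB$ be positive definite and $\bu\sim\sigma$. If $C$ is scale-equivariant, then $\mathbf V_n=\bA^{-1/2}C_n(\bB^{1/2}\bu,\bB,\bA)$ converges in law to $\sigma$. If $C$ is linear, the distance from $\bA^{-1/2}\mathbf M_n\bB^{1/2}$ to the orthogonal group tends to $0$ in probability.
\end{lemma}
\begin{proof}
Let $R\ge0$ be independent of $(\bu,\zeta)$ with $R^2\sim\chi^2_r$. By Definition~\ref{def}, $R\mathbf V_n\xrightarrow{d}\mathcal N_r(\mathbf 0,\mathbf I)$. So $(\mathbf V_n)$ is tight, and each weak limit $\mathbf V$, taken independent of $R$, satisfies $R\mathbf V\sim\mathcal N_r(\mathbf 0,\mathbf I)$. Comparing moments gives $\E\|\mathbf V\|^2=\E\|\mathbf V\|^4=1$. Thus $\|\mathbf V\|=1$, and $\mathbf V=R\mathbf V/\|R\mathbf V\|\sim\sigma$.

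In the linear case, $\mathbf V_n=\mathbf N_n\bu$ with $\mathbf N_n=\bA^{-1/2}\mathbf M_n\bB^{1/2}$ independent of $\bu$. We have $\|\mathbf N_n\bu\|\ge\|\mathbf N_n\|\,|\bu^\top\bv|$ for a leading right singular vector $\bv$, so $(\mathbf N_n)$ is tight. Every weak limit maps almost all unit vectors to unit vectors and is therefore orthogonal.
\end{proof}

\begin{lemma}\label{lem:bal}
For every $\ell$, we have $p_\ell^{\bal}\le Lp_\ell^*(W_\ell)$ and
\[
p_\ell^{\bal}\le p_\ell^{\max}+L\,P^*\Bigl(\min_mW_m^\pi<W_\ell\le\max_mW_m^\pi\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\beta=p_\ell^*(W_\ell)$, $E_m=\{p_m^*(W_m^\pi)\le\beta\}$ and $D_m=\{W_m^\pi\ge W_\ell\}$. Then $p_\ell^{\bal}=P^*(\bigcup E_m)$ and $P^*(E_m)\le\beta$, which gives the first bound. Both $E_m$ and $D_m$ say that $W_m^\pi$ lies in an upper half-line, so one contains the other. Hence
\[
P^*(E_m\setminus D_m)\le\bigl(\beta-P^*(D_m)\bigr)_+\le P^*\Bigl(\bigcup\nolimits_jD_j\Bigr)-P^*\Bigl(\bigcap\nolimits_jD_j\Bigr).
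\]
Summing over $m$ and adding $P^*(\bigcup D_j)=p_\ell^{\max}$ gives the second bound.
\end{proof}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Fix positive definite $\bA_1,\bA_2$. For $i,j\in\{1,2\}$ let
\[
U_j=F(\bZ_{\bA_j},\bA_j),\qquad V_{ij}^n=F\bigl(C_n(\bZ_{\bA_j},\bA_j,\bA_i),\bA_i\bigr).
\]
Take any subsequence along which each of the four pairs $(U_j,V_{ij}^n)$ converges in law, say to $(U_j,V_{ij})$. It suffices to show $V_{ij}=U_j$ almost surely. Since $w(\bZ_{\bA},\bA)$ has a continuous distribution, $U_j$ and $V_{ij}$ are uniform on $[0,1]$. Therefore
\[
f_{ij}(u):=P(U_j>u\ge V_{ij})=P(V_{ij}>u\ge U_j)
\]
is continuous and vanishes at $0$ and $1$. We must show that all $f_{ij}$ vanish identically.

Suppose not, and let $u_0=\sup\{u:\sum_{i,j}f_{ij}(u)>0\}$. Then $f_{ij}(u_0)=0$, so almost surely
\begin{equation}\label{eq:invariant}
U_j\le u_0\iff V_{ij}\le u_0 .
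\end{equation}
Choose $u\in((1-\alpha)u_0,u_0)$ at which the sum is positive. After relabelling, $f:=(f_{11}(u)+f_{12}(u))/2>0$. For $q\in[\alpha,1)$ put $a=q/(u_0-u)$ and $b=(1-q)/u$. Then $a>1/u_0>b$, so we can fix $q>\alpha$ with
\[
q-(a-b)f<\alpha .
\]
Define $Q$ as follows. Draw $j$ uniformly from $\{1,2\}$. Then draw $\by$ with density $a$ on $\{u<F(\cdot,\bA_j)\le u_0\}$, density $b$ on $\{F(\cdot,\bA_j)\le u\}$ and density $0$ elsewhere, relative to $\mathcal N_r(\mathbf 0,\bA_j)$. The state is $(\by,\bA_j)$.

Let $s$ be a target with covariance $\bA_i$ and $F(s)=t\in(u,u_0]$. With $k_n$ from \eqref{eq:k},
\[
\limsup_n\bar k_n(s)\le\frac12\sum_{j=1}^2\Bigl[aP(u<U_j\le u_0,\,V_{ij}>t)+bP(U_j\le u,\,V_{ij}>t)\Bigr].
\]
For $i=2$, we use $b<a$ and \eqref{eq:invariant} to bound the right side by $a(u_0-t)$. This is less than $\alpha$ on a set of targets of $Q$-measure $\alpha/2$. For $i=1$, the right side is at most its value at $t=u$. By \eqref{eq:invariant}, this value is $a(u_0-u-f)+bf=q-(a-b)f<\alpha$, and these targets have $Q$-measure $q/2$. Lemmas~\ref{lem:hoeff} and~\ref{lem:real} give $\liminf\mathcal E_n^{\max}\ge(q+\alpha)/2>\alpha$ along the subsequence, a contradiction.
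\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Ladders.}
Take positive definite $\bA_1,\dots,\bA_T$ and numbers $0=x_0<x_1<\dots<x_T$. Put $g_{t,m}(\bz)=c_tw_m(\bA_t^{1/2}\bz,\bA_t)$ and $g_t=\max_mg_{t,m}$, where $c_t>0$ is such that $g_t$ has maximum $1$ on the unit sphere. Let
\[
R_t=\{\bu:\|\bu\|=1,\ g_t(\bu)>e^{x_{t-1}-x_t}\}.
\]
To draw from $Q$, choose a rung $t$ uniformly from $\{1,\dots,T\}$, draw $\bu$ from $\sigma(\cdot\mid R_t)$, and form the state $(e^{x_t/2}\bA_t^{1/2}\bu,\bA_t)$. For $i<t$ define the closed subsets of $\R^r$
\[
E_{it}=\{g_i\ge e^{-x_t}\},\qquad D_{it}=E_{it}\cap\{\min\nolimits_mg_{i,m}\le e^{x_i-x_t}\}.
\]
Suppose that, for some $\rho,\delta>0$,
\begin{equation}\label{eq:ladder}
\sigma(E_{it})\le\rho\,\sigma(R_t),\qquad\sigma(D_{it})\le\delta\,\sigma(R_t)\qquad\text{for all }i<t .
\end{equation}

Fix a target $s$ on rung $i$. Then $h:=c_iw(s)$ lies in $(e^{x_{i-1}},e^{x_i}]$. For a source on rung $t$, scale equivariance shows that the corrected statistics, multiplied by $c_i$, equal $e^{x_t}g_{i,m}(\mathbf V_n)$, where $\mathbf V_n=\bA_i^{-1/2}C_n(\bA_t^{1/2}\bu,\bA_t,\bA_i)$. By Lemma~\ref{lem:sphere} and the portmanteau theorem, every closed set $E$ satisfies
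\[
\limsup_nP(\mathbf V_n\in E\mid\bu\in R_t)\le\sigma(E)/\sigma(R_t).
\]
If $t<i$, the closed set $\{g_i\ge he^{-x_t}\}$ misses the sphere. So the corrected maximum reaches $w(s)$ with vanishing probability. If $t>i$, it reaches $w(s)$ only when $\mathbf V_n\in E_{it}$. If, in addition, the corrected minimum stays below $w(s)$, then $\mathbf V_n\in D_{it}$. The case $t=i$ has probability $1/T$.

Now take $\ell$ with $W_\ell=w(S)$. The right side of the second bound in Lemma~\ref{lem:bal} dominates both $p_\ell^{\max}$ and $p_\ell^{\bal}$. It has the form $\E^*k_n(S,S^\pi)$ for a function $k_n$ with $0\le k_n\le L+1$, and we have just shown
\begin{equation}\label{eq:rung}
\limsup_n\bar k_n(s)\le\rho\,\frac{T-i}T+L\delta+\frac{L+1}T .
\end{equation}
By Lemmas~\ref{lem:hoeff} and~\ref{lem:real}, $\liminf_n\mathcal E_n$ is at least the fraction of rungs $i$ for which the right side of \eqref{eq:rung} is less than $\alpha$.

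\emph{Step 2: Wald-type statistics.}
Fix $T$ and $\delta\in(0,1)$, and let $\bA_t=(\one\one^\top+\epsilon_t\mathbf I_L)\otimes\mathbf I_{r_1}$ with $\epsilon_t>0$. Then $c_t=1$, and $g_{t,m}(\bz)$ is the squared length of the projection of $\bz$ onto the span of the $m$th block of columns of $\bA_t^{1/2}$. Any two of these $L$ subspaces meet only in $\mathbf 0$. Hence, for fixed $\epsilon_t$ and all small $x_t$,
\begin{equation}\label{eq:disjoint}
\text{the sets }\{\bu:\|\bu\|=1,\ g_{t,m}(\bu)\ge e^{-x_t}\},\ m=1,\dots,L,\text{ are disjoint.}
\end{equation}
For an orthogonal projection $\mathbf P$ of rank $r_1$, put $v(x)=\sigma(\|\mathbf P\bu\|^2\ge e^{-x})$. As $r_1<r$, the variable $\|\mathbf P\bu\|^2$ has a beta distribution. So $v$ is continuous, positive for $x>0$ and independent of $\mathbf P$. Under \eqref{eq:disjoint}, $\sigma(R_t)=Lv(x_t-x_{t-1})$.

We choose the rungs from the top down. Take $\epsilon_T=1$ and $x_T$ satisfying \eqref{eq:disjoint}. Suppose that all rungs $t>i$ have been chosen. As $\epsilon_i\to0$, each $g_{i,m}$ converges uniformly on the sphere to $\|\mathbf P\,\cdot\|^2$ with $\mathbf P=L^{-1}\one\one^\top\otimes\mathbf I_{r_1}$. Hence, for all small $\epsilon_i$ and $x_i$,
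\[
\sigma(E_{it})\le(1+\delta)v(x_t),\quad\sigma(D_{it})\le\delta v(x_t)\quad(t>i),\qquad\sigma(R_{i+1})\ge\frac{Lv(x_{i+1})}{1+\delta}.
\]
Fix such an $\epsilon_i$, and then such an $x_i$ that also satisfies \eqref{eq:disjoint}. Since $L\ge2$, the finished ladder satisfies \eqref{eq:ladder} with $\rho=(1+\delta)^2/L$. Letting $T\to\infty$ and $\delta\to0$ in \eqref{eq:rung} proves the first part.

\emph{Step 3: The ANOVA-type statistic.}
Let $\bA_t=\mathrm{diag}(1,1-\epsilon^t,\dots,1-\epsilon^t)$ and $x_t=tx$, with $\epsilon\in(0,1)$ and $x>0$. On the sphere, $g_t(\bu)=1-\epsilon^t(1-u_1^2)$. As $y\to0$, we have $\sigma(1-u_1^2\le y)\sim c\,y^{(r-1)/2}$ for some $c>0$. For $i<t$ it follows that
\[
\lim_{x\to0}\frac{\sigma(E_{it})}{\sigma(R_t)}=(t\epsilon^{t-i})^{(r-1)/2}\le(T\epsilon)^{(r-1)/2}.
\]
Given $T$ and $\delta$, choosing first $\epsilon$ and then $x$ small yields \eqref{eq:ladder} with $\rho=\delta$. For large $T$ and small $\delta$, the right side of \eqref{eq:rung} is less than $\alpha$ on every rung.
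\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\zeta=\ell$. By triangularity, block $\ell$ of the corrected vector is $\mathrm{chol}(\bA_{\ell\ell})\,\mathrm{chol}(\bB_{\ell\ell})^{-1}\by_\ell$. Hence $W_\ell^\pi=w_\ell(S^\pi)$, and this holds by convention for singular estimates too. Let $V=\max_{\ell\in\mathcal T}w_\ell(S)$ and $V^\pi=\max_{\ell\in\mathcal T}w_\ell(S^\pi)$. Given the data and $\pi$, the index $\zeta$ attains the maximum in $V^\pi$ with probability at least $1/L$. Therefore
\[
\min_{\ell\in\mathcal T}p_\ell^{\max}=P^*\Bigl(\max_mW_m^\pi\ge V\Bigr)\ge\frac1LP^*(V^\pi\ge V).
\]
Here $P^*(V^\pi\ge V)$ is an ordinary permutation p-value for exchangeable data. It is at most $L\alpha$ with probability at most $L\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dunnett}]
Call the draws from the second mixture component outliers. With probability tending to $1$, groups $2$ and $3$ contain no outlier, before or after permuting, and the original and permuted third groups are disjoint. Group $1$ contains $m(1+o_P(1))$ outliers. So its mean is $\sqrt m(1+o_P(1))$, and its empirical variance divided by $n_1$ tends to $1$. With
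\[
\bA(s)=\begin{pmatrix}1&1\\1&1+s\end{pmatrix}
\]
and independent $s,\tilde s\sim\chi_1^2/2$, we obtain
\[
\bigl(\widehat{\bth}/\sqrt m,\ \hS/n,\ \widehat{\bth}^\pi/\sqrt m,\ \hS^\pi/n\bigr)\xrightarrow{d}\bigl(-\one,\bA(s),-\one,\bA(\tilde s)\bigr).
\]
In particular, $W_1/m\to1$ in probability. The eigenvalues of $\hS^\pi$ and their gap are of order $n$, so the third correction reduces to the second with probability tending to $1$. In all cases, the matrix then has the form $\mathbf K(\bA)\mathbf R\mathbf K(\bB)^{-1}$ with a diagonal sign matrix $\mathbf R$. Here $\mathbf K(\bA)=\bA^{1/2}$ or $\mathbf K(\bA)=\mathbf U_{\bA}\mathbf D_{\bA}^{1/2}$. Up to the signs of its columns, $\mathbf K$ is continuous at each $\bA(s)$.

Let $\bv_\ell(s)$ be the unit vector in the direction of $\mathbf K(\bA(s))^\top\mathbf e_\ell$. Since $\one=\bA(\tilde s)\mathbf e_1$, we have $\mathbf K(\bA(\tilde s))^{-1}\one=\bv_1(\tilde s)$. So $\max_\ell W_\ell^\pi/m$, maximized also over the four sign matrices, converges in law to
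\[
\max_{\ell,\mathbf R}\bigl(\bv_\ell(s)^\top\mathbf R\,\bv_1(\tilde s)\bigr)^2\le1 .
\]
Equality requires the squared first coordinate $c(\tilde s)$ of $\bv_1(\tilde s)$ to take one of two values determined by $s$. For the two choices of $\mathbf K$,
\[
c(s)=\frac{(1+\sqrt s)^2}{1+(1+\sqrt s)^2}\qquad\text{and}\qquad c(s)=\frac12+\frac{2-s}{2\sqrt{s^2+4}},
\]
respectively. The first formula holds because $\bA(s)^{1/2}$ is proportional to $\bA(s)+\sqrt s\,\mathbf I$. The second equals $d_1(1-d_2)/(d_1-d_2)$, with the eigenvalues $d_{1,2}=(2+s\pm\sqrt{s^2+4})/2$. Both functions are strictly monotone, so equality has probability $0$. Thus $\E p_1^{\max}=P(\max_\ell W_\ell^\pi\ge W_1)\to0$. Finally, $p_1^{\bal}\le2p_1^{\max}$ by Lemma~\ref{lem:bal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
We construct states in which the whitened estimator points almost exactly along one of the $L$ test directions, while the covariance estimate hardly reveals which one. A linear correction has to guess it.

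Let $\delta>0$ be small and $\kappa=1/100$. Constants in $O(\delta)$ depend only on $L$, $q$ and $\alpha$.

\emph{Step 1: Sparse data.}
We use finitely many types, each with an intensity $\lambda$ and a distribution on $\R^L$, neither depending on $K$. A subject is of a given type with probability $\lambda/n$. Its $K$ period vectors are then i.i.d.\ draws from that distribution, multiplied by $K\nu/\sqrt n$. Subjects without a type are identically zero. As $K\to\infty$, the counts of the types converge in law to independent Poisson variables.

Condition on the counts, and let $J$ be their sum. With probability tending to $1$, the $3J$ groups occupied by the typed subjects under the identity, $\pi$ and $\pi'$ are distinct and differ from group $0$. A group whose only nonzero observation is $\mathbf x$ has mean $\mathbf x/\nu$ and empirical covariance matrix $\mathbf x\mathbf x^\top/\nu$. On this event, $S,S^\pi,S^{\pi'}$ are therefore independent copies of
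\begin{equation}\label{eq:Xi}
(\bXi\one,\ \bXi\bXi^\top),
\end{equation}
where $\bXi\in\R^{L\times J}$ has independent columns, one for each typed subject, drawn from the distribution of its type. Given the counts, the model thus realizes the law $Q$ of \eqref{eq:Xi}, provided that $\bXi$ has rank $L$ almost surely.

\emph{Step 2: The types.}
Each column has the form $\one+\epsilon\mathbf d$, so $\bXi=\one\one^\top+\epsilon\mathbf E$. There are three kinds of columns.
\begin{itemize}
\item \emph{Noise:} $\mathbf d\sim\mathcal N_L(\mathbf 0,\mathbf I)$.
\item \emph{Shift:} $\mathbf d=\pm\one$ with a fair sign.
\item \emph{Signal of height} $b\in\{M,M^2,\dots,M^T\}$: with probability $1-q$ the column is \emph{off}, and $\mathbf d=b\one$. With probability $q$ it is \emph{on}, and $d_m=ba(m-\Lambda)$ for $m=1,\dots,L$. The slope $a$ and the label $\Lambda$ are independent and uniform on $\{1,\dots,N\}$ and $\{1,\dots,L\}$.
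\end{itemize}
Fix $N\ge1/\delta$. Give each height the intensity $\delta$, and take $T$ with $e^{-\delta T}\le\delta$. Choose the noise intensity and then $J_0$ so large that, with limiting probability $1-O(\delta)$, the following hold:
\begin{enumerate}
\item[(a)] there is a signal column, and exactly one signal column has the greatest height that occurs;
\item[(b)] there are at least $L+1$ noise columns, and at most $J_0$ noise and signal columns together.
\end{enumerate}
Next take an even $M$ with $(J_0L+J_0N^2L^3+1)/(\kappa M)^2\le\delta$. Let $J_1$ be the number of shift columns and $D$ the sum of their signs. Choose the shift intensity so large that, with limiting probability at least $1-\delta$, the count $J_1$ has this property:
\begin{enumerate}
\item[(c)] given $J_1$, the laws of $D$ and $D-c$ are within total variation distance $\delta$ for all even $c\in[0,M^TNL]$.
\end{enumerate}
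A finite set of count vectors satisfying (a)--(c) has limiting probability $1-O(\delta)$. It suffices to treat one of them and to show that every sufficiently small $\epsilon$ works. By (b), $\bXi$ has rank $L$ almost surely.

From now on, $b$, $a$, $\Lambda$, ``on'' and ``off'' refer to the highest signal column. Let $\mathbf E_0$ consist of the noise columns and the lower signal columns of $\mathbf E$. Call a draw \emph{regular} if
\[
\|\mathbf E_0\|_F^2+D^2/J_1\le\kappa^2b^2 .
\]
The left side has expectation at most $J_0L+J_0(b/M)^2N^2L^3+1$, and $b\ge M$. So a draw is regular with probability at least $1-\delta$, independently of the highest column. On regular draws $\mathbf E$ is bounded, and the expansions in $\epsilon$ below are uniform.

\emph{Step 3: The covariance matrix hides the label.}
For an on-draw, write the highest column of $\mathbf E$ as $\mathbf h-c\one$, where $h_m=bam$ and $c=ba\Lambda$ is even. Its outer product is $\mathbf h\mathbf h^\top+\mathbf f\one^\top+\one\mathbf f^\top$ with $\mathbf f=c^2\one/2-c\mathbf h$. Let $\mathbf G$ be the matrix of noise columns of $\mathbf E$. From
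\[
\bXi\bXi^\top=J\one\one^\top+\epsilon\bigl((\mathbf E\one)\one^\top+\one(\mathbf E\one)^\top\bigr)+\epsilon^2\mathbf E\mathbf E^\top
\]
we see that $\bXi\bXi^\top$ is a fixed function of $a$, the lower signal columns, $\mathbf G\mathbf G^\top$ and
\[
\mathbf G\one+\epsilon\mathbf f+(D-c)\one .
\]
The label enters only through $c$ and $\mathbf f$. By (c), deleting $c$ changes the law by at most $\delta$ in total variation. If $\mathbf G$ has $g$ columns, then $\mathbf G\mathbf G^\top-(\mathbf G\one)(\mathbf G\one)^\top/g$ is Wishart with $g-1\ge L$ degrees of freedom and independent of $\mathbf G\one$. Hence $(\mathbf G\mathbf G^\top,\mathbf G\one)$ has a Lebesgue density. Translation is continuous in $L^1$, so for small $\epsilon$, deleting $\epsilon\mathbf f$ also costs at most $\delta$. We conclude:
\begin{equation}\label{eq:hide}
\text{given ``on'', }(\Lambda,\bXi\bXi^\top)\text{ is within total variation distance }2\delta\text{ of an independent pair.}
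\end{equation}

\emph{Step 4: Geometry of regular draws.}
For a state $(\by,\bA)$ of the form \eqref{eq:Xi}, let $\bz=\bA^{-1/2}\by$ and $\bv_m=\bA^{1/2}\mathbf e_m$. Let $\angle\in[0,\pi/2]$ denote the angle between lines, which is a metric. Then $w_m=\|\bz\|^2\cos^2\angle(\bz,\bv_m)$. Moreover, $J-w_m$ is the squared distance from $\one\in\R^J$ to the line through row $m$ of $\bXi$, and $J-\|\bz\|^2$ is its squared distance to the row space of $\bXi$. Put
\[
w_-=J-\epsilon^2(J_1+\kappa^2b^2),\qquad w_+=J-\epsilon^2(J_1-2\kappa^2b^2),\qquad\gamma=2\kappa b\epsilon/\sqrt J .
\]
For a regular on-draw, row $\Lambda$ of $\mathbf E$ vanishes in the highest column. Its squared norm is thus at most $J_1+\kappa^2b^2$, which gives $w_\Lambda\ge w_-$.

To bound $\|\bz\|^2$, keep only a set $I$ of columns of $\bXi$ of the form $(1+\epsilon t_j)\one$. On these coordinates, all rows coincide. Hence, with $\bar t$ the average of the $t_j$,
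\[
J-\|\bz\|^2\ge\min_{x\in\R}\sum_{j\in I}\bigl(1-x(1+\epsilon t_j)\bigr)^2=\epsilon^2\sum_{j\in I}(t_j-\bar t\,)^2+o(\epsilon^2).
\]
For the shift columns, the last sum is $J_1-D^2/J_1\ge J_1-\kappa^2b^2$. For an off-draw we may add the highest column, which increases the sum by $\frac{J_1}{J_1+1}(b-D/J_1)^2\ge b^2/8$. Finally, $w_+\cos^2\gamma=J-\epsilon^2(J_1+2\kappa^2b^2)+o(\epsilon^2)$. For small $\epsilon$, we therefore have $w_+\cos^2\gamma<w_-$, and regular draws satisfy
\begin{equation}\label{eq:geo}
\text{on:}\quad w_-\le w_\Lambda\le\|\bz\|^2\le w_+,\ \ \angle(\bz,\bv_\Lambda)<\gamma;\qquad\quad\text{off:}\quad\|\bz\|^2\le w_+\cos^2\gamma .
\end{equation}

The angle $\angle(\bv_m,\bv_{m'})$ equals the angle between rows $m$ and $m'$ of $\bXi$. Up to $o(\epsilon)$, this is $\epsilon/\sqrt J$ times the norm of the centred difference of the corresponding rows of $\mathbf E$. For an on-draw, the difference has the entry $ba(m-m')$ in the highest column. It vanishes in the shift columns and has norm at most $\sqrt2\kappa b$ in the others. With $\omega=b\epsilon\sqrt{J-1}/J\ge25\gamma$, regular on-draws thus satisfy, for small $\epsilon$,
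\begin{equation}\label{eq:angles}
\bigl|\angle(\bv_m,\bv_{m'})-\omega a|m-m'|\bigr|\le\gamma .
\end{equation}
This completes the choice of $\epsilon$, and so of $P_K$. Nothing so far depends on the correction.

\emph{Step 5: A linear correction can align only one direction.}
Fix a regular on-draw as the target, with covariance $\bA$. Draw a source $(\tilde{\by},\bB)$ from $Q$, and mark its quantities with a tilde. Define
\[
\beta_{n,m}(\bA)=P\bigl(w_m(\mathbf M_n(\bB,\bA,\zeta)\tilde{\by},\bA)\ge w_-\bigr).
\]
We claim that
\begin{equation}\label{eq:beta}
\limsup_n\sum_{m=1}^L\beta_{n,m}(\bA)\le q/L+O(\delta).
\end{equation}
Let $\mathbf O_n$ be a measurably chosen orthogonal matrix nearest to $\bA^{-1/2}\mathbf M_n\bB^{1/2}$. By Lemma~\ref{lem:sphere} and dominated convergence, the two matrices differ by $o_P(1)$. Call $(\ell,m)$ a \emph{match} if $\angle(\mathbf O_n\tilde{\bv}_\ell,\bv_m)<2\gamma$. The set of matches depends only on $(\bB,\zeta)$.

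Suppose that the source is regular and that its $m$th corrected statistic is at least $w_-$. Outside an event of probability $o(1)$, we then have $\|\tilde{\bz}\|^2\cos^2\angle(\mathbf O_n\tilde{\bz},\bv_m)>w_+\cos^2\gamma$. By \eqref{eq:geo}, the source is on and $\angle(\mathbf O_n\tilde{\bz},\bv_m)<\gamma$. So $(\tilde\Lambda,m)$ is a match.

If a regular on-source has two different matches $(\ell,m)$ and $(\ell',m')$, the triangle inequality and \eqref{eq:angles} give
\[
\omega\,\bigl|\tilde a|\ell-\ell'|-a|m-m'|\bigr|\le6\gamma<\omega .
\]
Then $\tilde a|\ell-\ell'|=a|m-m'|$, and both sides are nonzero. This leaves at most $L^2$ values for $\tilde a$, an event of probability at most $L^2/N=O(\delta)$.

Let $\widehat\Lambda$ be the smallest $\ell$ occurring in a match, and $\widehat\Lambda=1$ if there is none. Outside an event of probability $O(\delta)+o(1)$, at most one corrected statistic reaches $w_-$, and this requires the source to be on with $\tilde\Lambda=\widehat\Lambda$. Since $\widehat\Lambda$ is a function of $(\bB,\zeta)$, \eqref{eq:hide} bounds the probability of the latter event by $q/L+O(\delta)$. This proves \eqref{eq:beta}.

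\emph{Step 6: Conclusion.}
A regular on-target has $w(s)\ge w_-$. So $k_n$ from \eqref{eq:k} satisfies $\limsup_n\bar k_n(s)\le q/L+O(\delta)$, which is less than $\alpha$ for small $\delta$. By Lemma~\ref{lem:hoeff}, the max-type FWER has lower limit at least $q-O(\delta)$.

By Lemma~\ref{lem:bal}, balanced critical values reject $\mathcal H_{0,m}$ whenever $W_m\ge w_-$ and $p_m^*(w_-)\le\alpha/L$. By Lemma~\ref{lem:hoeff}, $p_m^*(w_-)-\beta_{n,m}(\hS)\to0$ in probability. Let $\mathcal B_n(\bA)=\{m:\beta_{n,m}(\bA)>\alpha/L-\delta\}$. Then the balanced FWER is at least
\[
P\bigl(\text{on, regular, }\Lambda\notin\mathcal B_n(\bXi\bXi^\top)\bigr)-o(1).
\]
For regular on-draws, \eqref{eq:beta} gives $\limsup_n|\mathcal B_n|\le q/\alpha+O(\delta)$. Together with \eqref{eq:hide} and Fatou's lemma, this yields
\[
P(\Lambda\in\mathcal B_n\mid\text{on})\le\frac1L\E\bigl(|\mathcal B_n|\bigm|\text{on}\bigr)+O(\delta)\le\frac q{L\alpha}+O(\delta)+o(1).
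\]
So the balanced FWER has lower limit at least $q(1-q/(L\alpha))-O(\delta)$. Averaging over the count vectors and taking $\delta$ small proves the theorem.
\end{proof}
\end{document}
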